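\documentclass{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\PX}{\mathbb{P}^{\mathbf{X}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
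\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bphi}{{\boldsymbol{\phi}}}
\renewcommand{\theta}{\vartheta}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A noise-adaptive PAC-Bayes oracle inequality\\ for sparse neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove an oracle inequality for sparse deep ReLU networks in random design regression whose remainder adapts to the unknown level and shape of the noise. The estimator combines Gibbs-type posteriors at geometrically decreasing error levels, and the oracle may use a different network at each level. The result requires only a bounded conditional noise variance and contains the oracle bound of Steffen and Trabs as a special case. For hierarchical regression functions it improves their rate by a power of $n$ if the noise is polynomially small, or if it is independent of the design and has an atom or a density of bounded variation with a jump. In these cases, and for every single log-concave noise distribution, the estimator is minimax optimal up to logarithmic factors. Draws from the usual Gibbs posterior cannot attain the faster rates, whatever the prior.
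\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks can estimate a regression function at a rate that is determined by its hierarchical structure rather than by the ambient dimension, see Schmidt-Hieber \cite{SH} and Bauer and Kohler \cite{BK}. Using the PAC-Bayes method \cite{Catoni,Alquier}, Steffen and Trabs \cite{ST} showed that a draw from a Gibbs posterior achieves this without knowing the structure. For networks with $p$ inputs and $L$ hidden layers, their Theorem~1 bounds the excess risk $\cE$, with probability at least $1-\delta$, by
\begin{equation}\label{eq:ST}
\min_{\cI}\Big(4\,\cE(f_{\theta^*_\cI})+\frac{\Xi_1}{n}\big(|\cI|L\log(p\lor n)+\log(2/\delta)\big)\Big),
\end{equation}
where $f_{\theta^*_\cI}$ is the best network with active set $\cI$. For effective regularity $\beta^*$ and effective dimension $t^*$ this gives the rate $n^{-2\beta^*/(2\beta^*+t^*)}$ up to logarithms. The constant $\Xi_1$ does not tend to zero with the noise, so the guarantee is the same for Gaussian errors, for uniform errors and for noiseless data. In this paper we replace the remainder in \eqref{eq:ST} by an integral over error levels, in which each level is charged according to how well the noise hides an error of that size. The new inequality implies the bound \eqref{eq:ST} and can be much smaller. For a Lipschitz function of two of the $p$ variables, \eqref{eq:ST} yields $n^{-1/2}$. Without knowing the noise distribution, our estimator attains $n^{-1/2}$ under Gaussian noise, $n^{-2/3}$ under uniform noise and $n^{-1}$ under Rademacher noise, all up to logarithms.

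\medskip

The inequality \eqref{eq:ST} has been carried over to stochastic samplers by Bieringer et al.\ \cite{BKST} and to Markov chains and further loss functions by Alquier and Kengne \cite{AK}. Wang and Yang \cite{WY} bound the risk of Gibbs posteriors by means of singular learning theory. For least squares over deep networks, Ou and B\"olcskei \cite{OB} and Nagler \cite{Nagler} have removed the logarithmic factors on Lipschitz and H\"older balls, respectively. H{\o}gsgaard et al.\ \cite{HRW} obtain leading constant one in expectation for exponential weights on a finite dictionary. None of these refinements lets the exponent of the rate depend on the noise. We show that for draws from the usual Gibbs posterior no choice of the prior can improve this exponent.

It is classical that irregular noise permits faster rates \cite{IH}. Adaptation to the noise has been achieved by Jirak et al.\ \cite{JMR} for univariate H\"older functions and one-sided errors, and by Compton and Valiant \cite{CV} for a location parameter. Noiseless and low-noise regression over classical smoothness classes is studied by Bauer et al.\ \cite{BDKKW} and DeVore et al.\ \cite{DNPPS}. The closest oracle inequalities known to us are those for $\rho$-estimators by Baraud, Birg\'e and Sart \cite{BBS,BB}. They allow for general models and unknown error densities, but they control a Hellinger loss. Under uniform noise this is essentially the $L^1$-distance, and bounding the excess risk by it gives only $n^{-\beta^*/(\beta^*+t^*)}$, which is slower than the rate from \eqref{eq:ST}. The difficulty is that a network with $|\cI|$ weights can fit the data well and still be wrong by a constant on a set of probability of order $|\cI|/n$. Such a set alone accounts for a remainder of the size in \eqref{eq:ST}, up to the factor $L\log(p\lor n)$.

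\medskip

Our estimator therefore admits large networks only for small corrections. At each error level we draw one network from a posterior which disregards smaller errors, and we join the draws by successive clipping. The network class and the prior are those of \cite{ST}, whereas the empirical risk is replaced by pairwise comparisons. This type of posterior, and its use for noise with only two moments, is due to Audibert and Catoni \cite{AC}, see also Baraud \cite{Baraud}. Estimation by pairwise robust tests goes back to Le Cam and Birg\'e, see \cite{Birge}. Chaining has been used in PAC-Bayes bounds by Audibert and Bousquet \cite{AB} and as an algorithm by Gaillard and Gerchinovitz \cite{GG}. Our results are statistical, and we do not provide an efficient sampler.

\medskip

Section~\ref{sec:method} defines the estimator. The oracle inequality, the resulting rates and the lower bounds are presented in Section~\ref{sec:oracle} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:comp} comments on computation.

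\section{Estimation method}\label{sec:method}

Let $\mathcal D_n=(\X_i,Y_i)_{i=1,\dots,n}$, $n\ge3$, consist of independent copies of $(\X,Y)\in\R^p\times\R$, where
\[
Y=f(\X)+\eps,\qquad \E[\eps\mid\X]=0 .
\]
We write $\|\cdot\|$ for the norm of $L^2(\PX)$ and measure the quality of a function $F$ by its excess risk $\cE(F)\coloneqq\|F-f\|^2$. The $\ell^q$-norm of a vector is $|\cdot|_q$, and
\[
[z]_a\coloneqq(-a)\lor(z\land a)
\]
denotes clipping at level $a>0$.

\subsection{Sparse neural networks}

A ReLU network with $L$ hidden layers of width $r$ maps $\x^{(0)}=\x\in\R^p$ to
\[
g_\theta(\x)\coloneqq W^{(L+1)}\x^{(L)}+v^{(L+1)},\qquad\text{where}\quad
\x^{(l)}\coloneqq\big(W^{(l)}\x^{(l-1)}+v^{(l)}\big)_+\in\R^r,\quad l=1,\dots,L .
\]
The vector $\theta$ lists all $P=(p+1)r+(L-1)(r+1)r+r+1$ weights and shifts. We fix $B,C\ge1$ and work with the clipped networks $f_\theta\coloneqq[g_\theta]_C$. An \emph{active set} is a nonempty set $\cI\subseteq\{1,\dots,P\}$, and its parameter set is
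\[
\cS_\cI\coloneqq\{\theta\in[-B,B]^P:\theta_i=0\text{ for }i\notin\cI\}.
\]

\subsection{Prior and posterior distribution}

With the uniform distribution $\Pi_\cI$ on $\cS_\cI$, the prior of \cite{ST} is
\[
\Pi\coloneqq\frac1{1-2^{-P}}\sum_{\cI}2^{-|\cI|}\binom{P}{|\cI|}^{-1}\Pi_\cI .
\]
We will need posteriors on several families of functions. So let $(F_\omega)$ be a jointly measurable family, let $\pi$ be a prior for $\omega$, and consider a block of $m\coloneqq\lfloor n/3\rfloor$ observations. A \emph{score} is a bounded measurable function $s\colon\R^3\to\R$ with $s(y;a,b)=-s(y;b,a)$. It expresses the evidence that a response $y$ provides against the prediction $a$ and in favour of $b$. Summing over the block, we set
\[
T(\omega,\omega')\coloneqq\sum_i s\big(Y_i;F_\omega(\X_i),F_{\omega'}(\X_i)\big),\qquad
S(\omega)\coloneqq\int\e^{T(\omega,\omega')}\,\pi(\dd\omega').
\]
The \emph{pairwise posterior} is the probability measure
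\begin{equation}\label{eq:posterior}
\widehat\pi(\dd\omega)\propto S(\omega)^{-1}\,\pi(\dd\omega).
\end{equation}
If we insert the unbounded function $\frac\lambda m((y-a)^2-(y-b)^2)$ for $s$, then \eqref{eq:posterior} becomes the usual Gibbs posterior with inverse temperature $\lambda$.

\subsection{Multiscale algorithm}\label{sec:algorithm}

The algorithm takes a number $M\ge C$, which should also be an upper bound for the noise level, and a number $\gamma\in(0,1]$, which determines the leading constant. The \emph{error levels} are
\[
u_j\coloneqq2^{-j}M,\qquad j=0,\dots,J\coloneqq\lfloor\log_2n\rfloor .
\]
Let $\Phi$ be the finite set of all \emph{test functions} $\phi\colon\R\to[-1,1]$ of the form
\[
\phi(z)=[a_0z]_1\qquad\text{or}\qquad\phi(z)=a_1\one_{\{k\le z<l\}}+a_0\big(1-\one_{\{k\le z<l\}}\big)
\]
with $a_0,a_1\in n^{-1}\Z\cap[-1,1]$ and integers $|k|,|l|\le n^2+5$. Note that $\log|\Phi|$ is of order $\log n$. A \emph{word} $\bphi=(\phi_1,\dots,\phi_j)\in\Phi^j$ of length $j\le J$ assigns a test function to each of the levels $u_1,\dots,u_j$. We use the two types of scores
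\begin{align}
s_\bphi(y;a,b)&\coloneqq\sgn(b-a)\sum_{i=1}^j\one_{\{4u_i\le|b-a|<8u_i\}}\,\phi_i\Big(\frac{y-(a+b)/2}{u_i}\Big),\label{eq:testscore}\\
s^{\mathrm{sq}}_u(y;a,b)&\coloneqq\Big[\frac{\gamma}{(50u)^2}\big((y-a)^2-(y-b)^2\big)\Big]_1,\qquad u>0.\label{eq:sqscore}
\end{align}
The first one does not distinguish predictions which differ by less than $4u_j$. We take three disjoint blocks of $m$ observations and proceed as follows.

\begin{enumerate}
\item \emph{Chaining.} For the empty word let $F_\emptyset\coloneqq0$. For each word $\bphi$ of length $j\ge1$, draw $\widehat\theta_\bphi$ from the pairwise posterior for the family $(f_\theta)$, the prior $\Pi$, the score $s_\bphi$ and the first block. With $\bphi^-\coloneqq(\phi_1,\dots,\phi_{j-1})$, set
\[
F_\bphi\coloneqq F_{\bphi^-}+\big[f_{\widehat\theta_\bphi}-F_{\bphi^-}\big]_{15u_j}.
\]
\item \emph{Refinement.} For each word $\bphi$ of length $j\ge0$, draw a function $\widetilde F_\bphi$ from the pairwise posterior for the family
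\[
F_{\bphi,\theta}\coloneqq F_\bphi+[f_\theta-F_\bphi]_{5u_j},
\]
the prior $\Pi$, the score $s^{\mathrm{sq}}_{u_j}$ and the second block.
\item \emph{Selection.} For each word $\bphi$ of length $j\ge0$, give $F_\bphi$ and $\widetilde F_\bphi$ prior weights proportional to $(2|\Phi|)^{-j}$. Draw $\widehat f$ from the pairwise posterior for this finite family, the score $s^{\mathrm{sq}}_{M}$ and the third block.
\end{enumerate}

All these functions take values in $[-C,C]$. Our estimators are $\widehat f$ and its posterior mean $\bar f\coloneqq\E[\widehat f\mid\mathcal D_n]$.

\section{Oracle inequality}\label{sec:oracle}

For each active set we fix an \emph{oracle} $\theta^*_\cI$, that is, a minimizer of $\theta\mapsto\cE(f_\theta)$ on the compact set $\cS_\cI$. We keep the conditions of \cite{ST} on the design and on $f$. Of their conditions on all moments of the noise, we retain only the one on the second moment.

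\begin{assumption}\label{ass}~
\begin{enumerate}
\item $\|f\|_\infty\le C$ and $\E[|\X|_2^2]\le pK$ for some $K\ge1$.
\item $\E[\eps^2\mid\X]\le\sigma^2$ almost surely for some unknown $\sigma\in[0,M]$.
\end{enumerate}
\end{assumption}

The noise enters our bound through a function $H$. Roughly speaking, $1/H(u)$ observations suffice to detect a shift of the noise of order $u$, either by averaging or by counting the observations in an interval. Let $\mu_\x$ be the conditional distribution of $\eps$ given $\X=\x$.

\begin{defn}\label{def:res}
A nondecreasing function $H\colon(0,M]\to(0,1]$ is a \emph{resolution} of the noise if every $u\in(0,M]$ satisfies at least one of the following conditions.
\begin{enumerate}
\item[(R1)] $H(u)\le u^2/(u^2+\sigma^2)$.
\item[(R2)] There are an interval $V=[ku,lu)$ with $k,l\in\Z\cup\{\pm\infty\}$, a sign $\chi\in\{\pm1\}$ and numbers $0\le\rho_0<\rho_1$ with $H(u)\le(\sqrt{\rho_1}-\sqrt{\rho_0})^2$ such that, for $\PX$-almost all $\x$,
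\[
\mu_\x(V-\chi\tau u)\ge\rho_1\quad\text{and}\quad\mu_\x(V+\chi\tau u)\le\rho_0\qquad\text{for all }\tau\in[1,5].
\]
\end{enumerate}
\end{defn}

Thus $H(u)=u^2/(u^2+\sigma^2)$ is always a resolution, but there may be much larger ones. For a distribution $\mu$ on $\R$ we define the \emph{Hellinger modulus}
\[
h_\mu^2(u)\coloneqq\sup_{|z|\le u}\frac12\int\big(\sqrt{\dd\mu}-\sqrt{\dd\mu(\cdot-z)}\big)^2\in[0,1].
\]

\begin{lem}\label{lem:examples}
Grant Assumption~\ref{ass} and let $\eps\sim\mu$ be independent of $\X$. Then the following functions are resolutions:
\begin{enumerate}
\item[(i)] $H(u)=\mu(\{z_0\})^2/4$, if $\mu$ has an atom at $z_0$;
\item[(ii)] $H(u)=c_0u$ for some $c_0=c_0(\mu,M)>0$, if $\mu$ has a density with two different finite one-sided limits at some point;
\item[(iii)] $H(u)=h_\mu^2(u)/\log(6M^2/u^2)$, if $\mu$ has a log-concave density.
\end{enumerate}
\end{lem}

For a resolution $H$ and $\delta\in(0,1]$ we set
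\begin{align*}
\kappa_\delta(\cI)&\coloneqq\frac{|\cI|L\log(pnrBK)+\log(1/\delta)}{n},\\
\Delta_\delta(u)&\coloneqq\frac1{H(u)}\,\min_\cI\Big(\inf_{\theta\in\cS_\cI}\PX\big(|f_\theta-f|>u\big)+\kappa_\delta(\cI)\Big).
\end{align*}
The nonincreasing function $\Delta_\delta$ is an oracle bound for the probability of an error of order $u$. Its minimum is taken separately for each $u$.

\begin{thm}[Noise-adaptive oracle inequality]\label{thm:main}
There is a universal constant $\Xi$ with the following property. Grant Assumption~\ref{ass}, let $H$ be any resolution of the noise, and let $\delta\in(0,1)$ and $v\in[\sigma\lor\frac Mn,M]$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main1}
\cE(\widehat f)\le\min_\cI\Big((1+\gamma)\,\cE(f_{\theta^*_\cI})+\frac\Xi\gamma\,v^2\kappa_\delta(\cI)\Big)
+\frac\Xi\gamma\Big(\int_v^Mu\,\Delta_\delta(u)\,\dd u+M^2\,\frac{\log(M/v)\log n}{n}\Big)
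\end{equation}
and
\begin{equation}\label{eq:main2}
\cE(\widehat f)\le\frac\Xi\gamma\Big(\int_0^Mu\,\big(1\land\Delta_\delta(u)\big)\,\dd u+M^2\,\frac{\log^2n}{n}\Big).
\end{equation}
\end{thm}

\begin{rem}
The probability refers to the data and to the draws. The estimator does not depend on $H$, $v$ or $\delta$, and the bounds are deterministic, so $H$ and $v$ can be optimized. For $v=M$ the last bracket in \eqref{eq:main1} vanishes. If moreover $M=C\lor\sigma$, $\gamma=1$ and, as in \cite{ST}, $n\ge r\lor B\lor K$, we obtain \eqref{eq:ST} with leading constant $2$ and with $\Xi_1$ a universal multiple of $C^2+\sigma^2$.
\end{rem}

The first inequality quantifies the gain from a low noise level. Suppose that, for each $u$, some network with $N(u)$ active weights approximates $f$ uniformly within $u$, and take $H(u)=u^2/(u^2+\sigma^2)$ and $v=\sigma\ge M/n$. Then, up to the depth and logarithmic factors, the remainder $M^2|\cI|/n$ of \eqref{eq:ST} is replaced by
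\[
\frac1n\Big(\sigma^2|\cI|+\int_\sigma^Mu\,N(u)\,\dd u\Big).
\]
The size of the oracle is now multiplied only by the noise variance, while the amplitude of $f$ multiplies the sizes of coarse approximations. This requires no independence between $\eps$ and $\X$. The second inequality continues the integral below the noise level, where the shape of the noise distribution matters.

\begin{cor}[Posterior mean]\label{cor:mean}
In the situation of Theorem~\ref{thm:main}, both $\E[\cE(\widehat f)]$ and $\E[\cE(\bar f)]$ are bounded by the right-hand sides of \eqref{eq:main1} and \eqref{eq:main2} with $\delta=1$ and with $2\Xi$ in place of $\Xi$.
\end{cor}

We apply this to the hierarchical class $\cH=\cH(q,\mathbf d,\mathbf t,\beta,C_0)$ of \cite{SH,ST}. It consists of all compositions $g_q\circ\dots\circ g_0\colon[0,1]^p\to\R$ of maps $g_i\colon[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}}$, where $d_0=p$, $d_{q+1}=1$ and $|a_i|,|b_i|\le C_0$. Every component of $g_i$ depends on at most $t_i$ variables and belongs to the $\beta_i$-H\"older ball of radius $C_0\ge1$. Let $\beta_i^*\coloneqq\beta_i\prod_{l>i}(\beta_l\land1)$, let $i^*$ maximize $t_i/\beta_i^*$, and put
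\[
\beta^*\coloneqq\beta^*_{i^*},\qquad t^*\coloneqq t_{i^*},\qquad\alpha\coloneqq t^*/\beta^*,\qquad\ell_n\coloneqq\log(p\lor n)\log^2n .
\]
By the \emph{class parameters} we mean $q,d_1,\dots,d_q,\mathbf t,\beta$ and $C_0$. They do not include $p$.

\begin{prop}[Rates of convergence]\label{prop:rate}
There are integers $C_1,C_2$, depending only on upper bounds for the class parameters, such that the following holds for $(L,r)=(C_1\lceil\log_2n\rceil,C_2n)$. If Assumption~\ref{ass} is satisfied, $\X\in[0,1]^p$, $f\in\cH$ and $H$ is a resolution of the noise, then
\begin{equation}\label{eq:rate}
\E[\cE(\bar f)]\le\E[\cE(\widehat f)]\le\Xi'\int_0^Mu\,\Big(1\land\frac{\ell_n}{n\,u^{\alpha}H(u)}\Big)\,\dd u,
\end{equation}
where $\Xi'$ depends only on the class parameters and on $B$, $M$ and $\gamma$.
\end{prop}

If $H(u)$ is a multiple of $u^a$, $a\in[0,2]$, the integral is at most of order $(\ell_n/n)^{1\land\frac{2}{\alpha+a}}$, with a further factor $\log n$ if $\alpha+a=2$. The case $a=2$ is always available and gives the rate of \cite[Proposition~4]{ST}, including its logarithmic factor. Omitting logarithms, we obtain the following rates, where the last two rows assume that $\eps$ is independent of $\X$.
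\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
noise & $H(u)$ & excess risk\\
\hline
variance at most $\sigma^2$ & $u^2/(u^2+\sigma^2)$ & $(\sigma^2/n)^{2\beta^*/(2\beta^*+t^*)}+n^{-2\beta^*/t^*}+n^{-1}$\\
density with a jump & $c_0u$ & $n^{-2\beta^*/(\beta^*+t^*)}+n^{-1}$\\
distribution with an atom & constant & $n^{-2\beta^*/t^*}+n^{-1}$\\
\hline
\end{tabular}
\end{center}

The next result gives a lower bound for estimators which know the noise distribution. It also shows that the estimator of \cite{ST} had to be changed.

\begin{prop}[Lower bounds]\label{prop:lower}
Let $t^*\le\min(d_0,\dots,d_{i^*})$, let $C_0$ be sufficiently large and put $\cH_C\coloneqq\{f\in\cH:\|f\|_\infty\le C\}$. Let $\eps\sim\mu$ be independent of $\X$.
\begin{enumerate}
\item[(i)] There is $c>0$, depending only on the class parameters and $M$, such that every possibly randomized estimator $\widetilde f$ satisfies
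\[
\sup_{\PX}\ \sup_{f\in\cH_C}\E[\cE(\widetilde f)]\ge c\,r_n(\mu),\qquad
r_n(\mu)\coloneqq\sup_{0<u\le M}u^2\Big(1\land\frac1{n\,u^\alpha h^2_\mu(u)}\Big),
\]
where $\PX$ ranges over the distributions on $[0,1]^p$.
\item[(ii)] Let $\X$ be uniform on $[0,1]^p$, let $0<\lambda\le\eta n$ and suppose that $\E[\e^{4C\eta|\eps|}]\le W<\infty$. Take any prior on any jointly measurable family of functions $f_\theta$ bounded by $C$. Let $\widehat f_\lambda$ be drawn from the Gibbs posterior, whose density with respect to the prior is proportional to $\exp(-\frac\lambda n\sum_{i=1}^n(Y_i-f_\theta(\X_i))^2)$. Then
\[
\sup_{f\in\cH_C}\E[\cE(\widehat f_\lambda)]\ge c\,n^{-2\beta^*/(2\beta^*+t^*)},
\]
where $c>0$ depends only on the class parameters and on $C$, $\eta$ and $W$.
\end{enumerate}
\end{prop}

To compare (i) with \eqref{eq:rate}, suppose that a resolution satisfies
\begin{equation}\label{eq:match}
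h^2_\mu(u)\le c_1H(u)\log(6M^2/u^2),\qquad u\in(0,M],
\end{equation}
for some $c_1\ge1$. For $u\ge1/n$ the integrand in \eqref{eq:rate} is then at most $c_1\ell_n\log(6M^2n^2)\,r_n(\mu)/u$, and the integral over $(0,1/n)$ is at most $n^{-2}\le r_n(\mu)$. Hence $\E[\cE(\widehat f)]$ is at most of order $r_n(\mu)\,\ell_n\log^2n$, which is optimal up to logarithmic factors.

By Lemma~\ref{lem:examples}, condition \eqref{eq:match} holds with $c_1=1$ for all centered log-concave densities with variance at most $M^2$, which may depend on $n$. It also holds if $\mu$ has an atom, and if $\mu$ has a density of bounded variation with a jump, because then $h_\mu^2(u)=O(u)$. For Gaussian noise it holds with $H(u)=u^2/(u^2+\sigma^2)$ and $c_1=2$. So every row of the table is sharp up to logarithms. We do not claim optimality for distributions that violate \eqref{eq:match}. The proof of (i) shows that all terms in the table except $n^{-1}$ are already necessary for the uniform design. Part (ii) applies in particular to noiseless data and to uniform or Rademacher errors. In these cases the posterior draw of \cite{ST} is slower than $\widehat f$ by a power of $n$.

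\section{Proofs}\label{sec:proofs}

Section~\ref{sec:pac} contains the general bounds for pairwise posteriors, from which Theorem~\ref{thm:main} is derived in Section~\ref{sec:proofmain}. The other results of Section~\ref{sec:oracle} and the auxiliary lemmas are proved afterwards. Unless stated otherwise, $c$ denotes a universal constant that may change from line to line. We use $n/5\le m\le n$ and $L\log(pnrBK)\ge\log n\ge1$ without further mention.

\subsection{A PAC-Bayes bound}\label{sec:pac}

The following bound is a variant of the analysis in \cite{AC}. For a bounded measurable function $A$ we write $Z_A\coloneqq\int\e^{-A}\,\dd\pi$. For every set $U$ with $\pi(U)>0$,
\begin{equation}\label{eq:ZA}
-\log Z_A\le\sup_UA+\log(1/\pi(U)).
\end{equation}

\begin{prop}[PAC-Bayes bound]\label{prop:pac}
Let $A$ and $D$ be bounded measurable functions such that
\[
\E\big[\e^{-T(\omega,\omega')}\big]\le\e^{A(\omega')-D(\omega)}\qquad\text{for all }\omega,\omega'.
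\]
Then a draw $\widehat\omega$ from \eqref{eq:posterior} satisfies, with probability at least $1-\delta$,
\[
D(\widehat\omega)\le\log Z_D-2\log Z_A+2\log(1/\delta).
\]
\end{prop}

\begin{proof}
Let $I_0\coloneqq\int S^{-1}\,\dd\pi$ and $I_1\coloneqq\int\e^DS^{-1}\,\dd\pi$. For each $\omega$, the Cauchy-Schwarz inequality gives
\[
Z_A^2\le S(\omega)\int\e^{-T(\omega,\omega')-2A(\omega')}\,\pi(\dd\omega').
\]
We divide by $S(\omega)$ and take expectations to find $\E[S(\omega)^{-1}]\le\e^{-D(\omega)}/Z_A$. Hence $\E[I_1]\le1/Z_A$.

Since $T$ is antisymmetric, we have $\E[S(\omega')]=\int\E[\e^{-T(\omega,\omega')}]\,\pi(\dd\omega)\le\e^{A(\omega')}Z_D$. Combined with $Z_A^2\le I_0\int S\e^{-2A}\,\dd\pi$, this yields $\E[I_0^{-1}]\le Z_D/Z_A$. By Jensen's inequality for $\widehat\pi$ and once more the Cauchy-Schwarz inequality,
\[
\E\big[\e^{D(\widehat\omega)/2}\big]\le\E\big[(I_1/I_0)^{1/2}\big]\le\big(\E[I_1]\,\E[I_0^{-1}]\big)^{1/2}\le Z_D^{1/2}/Z_A .
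\]
The claim follows from Markov's inequality.
\end{proof}

For the score \eqref{eq:sqscore} we obtain a bound that involves the diameter of the family but not the size of $f$.

\begin{lem}\label{lem:square}
Let $u>0$ with $u\ge\sigma$, and let $(F_\omega)$ be uniformly bounded with $\|F_\omega-F_{\omega'}\|_\infty\le10u$ for all $\omega,\omega'$. Let $\widehat\omega$ be drawn from the pairwise posterior with score $s^{\mathrm{sq}}_u$. If $\pi(U)>0$, then with probability at least $1-\delta$,
\[
\cE(F_{\widehat\omega})\le\sqrt{1+\gamma}\,\sup_{\omega\in U}\cE(F_\omega)+\frac{cu^2}{\gamma n}\log\frac1{\pi(U)\delta}.
\]
\end{lem}

The networks enter the proof of Theorem~\ref{thm:main} only through the prior mass of small neighbourhoods.

\begin{lem}\label{lem:mass}
For every active set $\cI$ and every $\theta\in\cS_\cI$ there is a set $U\subseteq\cS_\cI$ with
\[
\sup_{\theta'\in U}\|f_{\theta'}-f_\theta\|\le\frac1{2n^2}\qquad\text{and}\qquad\log\frac1{\Pi(U)}\le c\,|\cI|L\log(pnrBK).
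\]
\end{lem}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

We will follow the algorithm along one deterministic word, whose letters are provided by the next lemma.

\begin{lem}\label{lem:test}
For every $u\in[M/n,M]$ there is $\phi\in\Phi$ such that, for $\PX$-almost all $\x$, both signs $\varsigma\in\{\pm1\}$ and all $\tau\in[1,5]$,
\[
\int\exp\big(-\varsigma\,\phi(z/u+\varsigma\tau)\big)\,\mu_\x(\dd z)\le1-\frac{H(u)}{16}+\frac4n .
\]
\end{lem}

Choose such a function $\phi_j$ for each level $u_j$, $j=1,\dots,J$. For the word $\bphi=(\phi_1,\dots,\phi_j)$ we write $s_j,\widehat\theta_j,F_j,F_{j,\theta},\widetilde F_j$ instead of $s_\bphi,\widehat\theta_\bphi,F_\bphi,F_{\bphi,\theta},\widetilde F_\bphi$. The exceptional set of level $j$ is
\[
E_j\coloneqq\big\{\x:|f_{\widehat\theta_j}(\x)-f(\x)|>5u_j\big\}.
\]

\medskip\noindent\emph{Step 1: A single level.}
We claim that for almost all $\x$ and all $a,b\in[-C,C]$,
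\begin{equation}\label{eq:onepoint}
\E\big[\e^{-s_j(Y;a,b)}\,\big|\,\X=\x\big]\le1-\frac{H(u_j)}{16}\one_{\{|a-f(\x)|>5u_j\}}+2\cdot\one_{\{|b-f(\x)|>u_j\}}+\frac4n .
\end{equation}
At most one summand in \eqref{eq:testscore} is nonzero, so $|s_j|\le1$. As $\e\le3-\frac1{16}$, this settles the case $|b-f(\x)|>u_j$. Now let $|b-f(\x)|\le u_j$. If $|b-a|<4u_j$, then $s_j(Y;a,b)=0$ and $|a-f(\x)|<5u_j$, so \eqref{eq:onepoint} holds. Otherwise, since $|b-a|\le2M<8u_1$, there is $i\in\{1,\dots,j\}$ with $4u_i\le|b-a|<8u_i$. With $\varsigma\coloneqq\sgn(b-a)$ we have
\[
\frac{Y-(a+b)/2}{u_i}=\frac{\eps}{u_i}+\varsigma\tau,\qquad\text{where}\quad\tau\coloneqq\frac{\varsigma(f(\x)-b)+|b-a|/2}{u_i}\in[1,5].
\]
Thus \eqref{eq:onepoint} follows from Lemma~\ref{lem:test} and $H(u_i)\ge H(u_j)$.

We insert $a=f_\theta(\x)$ and $b=f_{\theta'}(\x)$, integrate over $\x$ and use $1+z\le\e^z$ as well as the independence of the observations. This shows that Proposition~\ref{prop:pac} applies with
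\[
D(\theta)=\frac{mH(u_j)}{16}\,\PX\big(|f_\theta-f|>5u_j\big),\qquad
A(\theta')=2m\,\PX\big(|f_{\theta'}-f|>u_j\big)+4 .
\]
Let $\theta\in\cS_\cI$ and let $U$ be the set from Lemma~\ref{lem:mass}. Since $u_j\ge1/n$, Markov's inequality gives $\PX(|f_{\theta'}-f_\theta|>u_j/2)\le1/n$ for $\theta'\in U$. By \eqref{eq:ZA},
\[
-\log Z_A\le2m\,\PX\big(|f_\theta-f|>u_j/2\big)+6+c\,|\cI|L\log(pnrBK),
\]
and we may take the infimum over $\theta$ and $\cI$. We apply Proposition~\ref{prop:pac} with $\delta/(3J)$ in place of $\delta$ and use $Z_D\le1$, $\log(3J)\le c\log n$ and $H(u_j)\ge H(u_j/2)$. A union bound shows that, with probability at least $1-\delta/3$,
\[
\PX(E_j)\le c\,\big(1\land\Delta_\delta(u_j/2)\big)\qquad\text{for all }j=1,\dots,J .
\]
The function $\Delta_\delta$ is nonincreasing, the intervals $(u_i/4,u_i/2]$ are disjoint, and $\int_{u_i/4}^{u_i/2}u\,\dd u=\frac3{32}u_i^2$. On the same event we therefore have
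\begin{equation}\label{eq:sum}
Q_j\coloneqq\sum_{i=1}^ju_i^2\,\PX(E_i)\le c\int_{u_j/4}^Mu\,\big(1\land\Delta_\delta(u)\big)\,\dd u,\qquad j=1,\dots,J .
\end{equation}
We also set $Q_0\coloneqq0$.

\medskip\noindent\emph{Step 2: Chaining.}
We show by induction on $j$ that
\begin{equation}\label{eq:good}
|F_j(\x)-f(\x)|\le5u_j\qquad\text{for }\x\notin E_1\cup\dots\cup E_j .
\end{equation}
For $j=0$ this follows from $\|f\|_\infty\le M$. If it holds for $j-1$ and $\x\notin E_1\cup\dots\cup E_j$, then $|f_{\widehat\theta_j}(\x)-F_{j-1}(\x)|\le5u_j+5u_{j-1}=15u_j$. So the clipping is inactive and $F_j(\x)=f_{\widehat\theta_j}(\x)$, which proves \eqref{eq:good}.

If instead $i\le j$ is the first index with $\x\in E_i$, then \eqref{eq:good} for $i-1$ and the bound on the increments give
\begin{equation}\label{eq:bad}
|F_j(\x)-f(\x)|\le5u_{i-1}+15\sum_{l=i}^ju_l\le40u_i .
\end{equation}
As $u_J\le2M/n$, it follows that
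\begin{equation}\label{eq:FJ}
\cE(F_J)\le100M^2/n^2+40^2Q_J .
\end{equation}

\medskip\noindent\emph{Step 3: Refinement.}
Let $j$ be the largest index with $u_j\ge4v$, and let $j=0$ if there is none. Then $\sigma\le v\le u_j<8v$ and $j\le\log_2(M/v)$. On the event from Step~1 we have
\begin{equation}\label{eq:Qj}
Q_j\le c\int_v^Mu\,\Delta_\delta(u)\,\dd u .
\end{equation}
The number $F_{j,\theta}(\x)$ is the projection of $f_\theta(\x)$ onto the interval $[F_j(\x)-5u_j,F_j(\x)+5u_j]$. In the situation of \eqref{eq:good} this interval contains $f(\x)$, so that $|F_{j,\theta}(\x)-f(\x)|\le|f_\theta(\x)-f(\x)|$. In the situation of \eqref{eq:bad} we have $|F_{j,\theta}(\x)-f(\x)|\le45u_i$. Therefore
\[
\cE(F_{j,\theta})\le\cE(f_\theta)+45^2Q_j\qquad\text{for all }\theta .
\]
Fix an active set $\cI$ and let $U$ be the set from Lemma~\ref{lem:mass} for $\theta^*_\cI$. For $\theta\in U$ we have $\cE(f_\theta)\le\cE(f_{\theta^*_\cI})+2C/n^2$. Conditionally on the first block and the draws based on it, the family $(F_{j,\theta})_\theta$ is deterministic and has diameter at most $10u_j$. By Lemma~\ref{lem:square}, with probability at least $1-\delta/3$,
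\begin{equation}\label{eq:refined}
\cE(\widetilde F_j)\le\sqrt{1+\gamma}\,\cE(f_{\theta^*_\cI})+\frac c\gamma\,v^2\kappa_\delta(\cI)+cQ_j+\frac{cM^2}{n^2}.
\end{equation}

\medskip\noindent\emph{Step 4: Selection.}
We condition on the first two blocks and all draws based on them. The family in the selection step has diameter at most $2M$, and a candidate whose word has length $k$ has prior mass at least $\frac14(2|\Phi|)^{-k}$. For any such candidate $F$, Lemma~\ref{lem:square} with $u=M$ gives, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:select}
\cE(\widehat f)\le\sqrt{1+\gamma}\,\cE(F)+\frac{cM^2}{\gamma}\Big(\frac{k\log n}{n}+\xi\Big),\qquad\xi\coloneqq\frac{1+\log(1/\delta)}n .
\end{equation}
Note that $\kappa_\delta(\cI)\ge\xi$ and $\Delta_\delta\ge\xi$.

For \eqref{eq:main1} we take $F=\widetilde F_j$ and insert \eqref{eq:refined} and \eqref{eq:Qj}. The terms $M^2/n^2$ and $M^2\xi$ are absorbed, because
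\[
M^2/n^2\le M^2\xi\le v^2\kappa_\delta(\cI)+2\int_v^Mu\,\Delta_\delta(u)\,\dd u .
\]
For \eqref{eq:main2} we take $F=F_J$ and insert \eqref{eq:FJ} and \eqref{eq:sum}. Here $2\int_0^Mu(1\land\Delta_\delta(u))\,\dd u\ge M^2(1\land\xi)$. This absorbs $M^2\xi$ if $\xi\le1$. If $\xi>1$, then \eqref{eq:main2} follows from $\cE(\widehat f)\le4M^2$.

We have obtained finitely many deterministic bounds, one for each $\cI$ and one in \eqref{eq:main2}, and each holds with probability at least $1-\delta$. On the event belonging to the smallest of them, all of them hold.\hfill\qed

\subsection{Remaining proofs for Section \ref{sec:oracle}}

\subsubsection{Proof of Corollary \ref{cor:mean}}

For $\delta=\e^{-z}$, $z>0$, we have $\kappa_\delta\le(1+z)\kappa_1$ and hence $\Delta_\delta\le(1+z)\Delta_1$. Fix the active set which is optimal in \eqref{eq:main1} for $\delta=1$, and write the right-hand side for $\delta=1$ as $a+b$ with $a=(1+\gamma)\cE(f_{\theta^*_\cI})$. For \eqref{eq:main2} do the same with $a=0$. By Theorem~\ref{thm:main}, $\cE(\widehat f)$ exceeds $a+(1+z)b$ with probability at most $\e^{-z}$. Integration gives $\E[\cE(\widehat f)]\le a+2b$, and Jensen's inequality gives $\E[\cE(\bar f)]\le\E[\cE(\widehat f)]$.\hfill\qed

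\subsubsection{Proof of Proposition \ref{prop:rate}}

We use the approximation from the proof of \cite[Theorem~1]{SH}, which combines Theorem~5 and Lemma~3 of that paper. There are $N_0$ and $C_3$, depending only on upper bounds for the class parameters, with the following property. For $f\in\cH$ and integers $k\ge1$ and $N\ge N_0$, there is a ReLU network with parameters in $[-1,1]$, at most $C_3k$ hidden layers, width at most $C_3N$ and at most $C_3Nk$ nonzero parameters, whose uniform distance to $f$ on $[0,1]^p$ is at most
\[
C_3\sum_{i=0}^q\big(N2^{-k}+N^{-\beta_i/t_i}\big)^{\prod_{l>i}(\beta_l\land1)} .
\]
We choose $k=\lceil(1+|\beta|_\infty)\log_2n\rceil$. For $N\le n$ we then have $N2^{-k}\le N^{-\beta_i/t_i}$, so the distance is at most $C_4N^{-1/\alpha}$ with $C_4\coloneqq2(q+1)C_3$. We fill up the layers with inactive neurons and append layers that pass on the output by means of $y=y_+-(-y)_+$. For suitable $C_1$ and $C_2$ this yields a network with architecture $(L,r)$ and at most $C_5N\log n$ active parameters. Clipping at $C$ does not increase its distance to $f$.

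Let $\lesssim$ hide constants with the same dependencies as $\Xi'$. For $u\in(0,M]$ put $N\coloneqq N_0\lor\lceil(C_4/u)^\alpha\rceil\lesssim u^{-\alpha}$. If $N\le n$, the above network satisfies $\PX(|f_\theta-f|>u)=0$. Since we may take $K=1$, we obtain
\[
1\land\Delta_1(u)\lesssim1\land\frac{\ell_n}{n\,u^\alpha H(u)} .
\]
If $N>n$, the right-hand side is bounded from below by a constant, so the estimate remains true. Finally, $H\le1$ implies that the integral in \eqref{eq:rate} is at least of order $1\land(\ell_n/n)\ge\log^2(n)/n$. The claim now follows from Corollary~\ref{cor:mean} applied to \eqref{eq:main2}.\hfill\qed

\subsubsection{Proof of Proposition \ref{prop:lower}}

Both parts rely on Assouad's method, see \cite[Chapter~2]{Tsybakov}, with hypotheses as in the proof of \cite[Theorem~3]{SH}. Let $\psi\not\equiv0$ be a smooth function with values in $[0,1]$ and compact support in $(0,1)^{t^*}$. For an integer $k\ge1$, let $l$ range over the $N\coloneqq k^{t^*}$ elements of $\{0,\dots,k-1\}^{t^*}$, and let $w\in\{0,1\}^N$. For $i<i^*$ let $g_i$ copy the first $t^*$ coordinates. Let the first component of $g_{i^*}$ be $\sum_lw_lk^{-\beta_{i^*}}\psi(k\,\cdot-l)$, and for $i>i^*$ let the first component of $g_i$ be $x\mapsto x_1^{\beta_i\land1}$. All other components are zero. After multiplying $\psi$ by a small constant, which does not depend on $k$ or $w$, the composition belongs to $\cH_C$. It has the form $f_w=\sum_lw_l\psi_l$, where the $\psi_l$ vanish outside disjoint open cells of volume $1/N$, vanish at the origin, and satisfy
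\[
0\le\psi_l\le a\coloneqq k^{-\beta^*},\qquad\int_{[0,1]^p}\psi_l^2\,\dd\x=c_*a^2/N
\]
with a constant $c_*\in(0,1]$. Note that $N=a^{-\alpha}$.

Consider two neighbouring hypotheses $f$ and $f'=f+\psi_l$. Let $R$ and $R'$ be the expected squared $L^2(\PX)$-errors of an estimator on the $l$-th cell under $f$ and $f'$, and let $\mathrm{TV}$ be the total variation distance between its two distributions. Then
\begin{equation}\label{eq:assouad}
R+R'\ge\tfrac12\|\psi_l\|^2(1-\mathrm{TV}).
\end{equation}
By averaging over $w$, the maximal risk is at least $N/2$ times the smallest value of $R+R'$ over all neighbouring pairs.

\medskip\noindent(i) Given $u\in(0,M]$, choose $k=\lceil u^{-1/\beta^*}\rceil$, so that $2^{-\beta^*}u/M\le a\le u$. Let $\PX$ be the mixture of the uniform distribution, with weight $b\coloneqq1\land N/(2nh_\mu^2(u))$, and the point mass at the origin. The Hellinger affinity between the distributions of one observation under $f$ and $f'$ is at least $1-bh^2_\mu(u)/N\ge1-\frac1{2n}$. For the whole sample it is thus at least $\frac12$, and Le Cam's inequality gives $1-\mathrm{TV}\ge\frac18$. By \eqref{eq:assouad} and $\|\psi_l\|^2=c_*ba^2/N$, the maximal risk is at least $c_*ba^2/32$. Since $N\ge u^{-\alpha}$, this proves (i). The design is uniform whenever $2nu^\alpha h_\mu^2(u)\le1$.

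\medskip\noindent(ii) We generate the samples under $f$ and $f'$ from the same $(\X_i,\eps_i)$ and denote the two Gibbs posteriors by $G$ and $G'$. Up to a term which does not depend on $\theta$, we have $\log\frac{\dd G'}{\dd G}(\theta)=\frac{2\lambda}n\sum_i\psi_l(\X_i)f_\theta(\X_i)$. Hence the Kullback-Leibler divergences satisfy
\begin{align}
\KL(G\mid G')+\KL(G'\mid G)&=\frac{2\lambda}n\sum_{i=1}^n\psi_l(\X_i)\int f_\theta(\X_i)\,(G'-G)(\dd\theta)\notag\\
&\le2\eta\sum_{i=1}^n\psi_l(\X_i)\Big(\psi_l(\X_i)+\int|f_\theta-f|(\X_i)\,G(\dd\theta)+\int|f_\theta-f'|(\X_i)\,G'(\dd\theta)\Big).\label{eq:KL}
\end{align}
Let $G_{-i}$ be obtained from $G$ by omitting the $i$-th summand in the exponent. It is independent of $(\X_i,\eps_i)$. The squared losses of two predictions in $[-C,C]$ differ by at most $8C^2+4C|\eps_i|$, so
\[
W_i^{-1}\le\frac{\dd G}{\dd G_{-i}}\le W_i\qquad\text{with}\quad W_i\coloneqq\e^{\eta(8C^2+4C|\eps_i|)} .
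\]
With $W_0\coloneqq\e^{8\eta C^2}W$ we have $\E[W_i]\le W_0$ and $\E[W_i^{-1}]\ge1/W_0$. Using first the upper and then the lower bound on the density, and finally the Cauchy-Schwarz inequality, we get
\begin{align*}
\E\Big[\psi_l(\X_i)\int|f_\theta-f|(\X_i)\,G(\dd\theta)\Big]
&\le W_0\,\E\Big[\iint\psi_l|f_\theta-f|\,\dd\x\,G_{-i}(\dd\theta)\Big]\\
&\le W_0^2\,\E\Big[\iint\psi_l|f_\theta-f|\,\dd\x\,G(\dd\theta)\Big]\le W_0^2\|\psi_l\|\sqrt R .
\end{align*}
The same holds for $f'$, $G'$ and $R'$. Choose $k=\lceil(16\eta(1+W_0^2)n)^{1/(2\beta^*+t^*)}\rceil$ and suppose that $R+R'\le\|\psi_l\|^2/4$. Then \eqref{eq:KL} and $\|\psi_l\|^2\le k^{-2\beta^*-t^*}$ yield
\[
\E[\KL(G\mid G')]\le2\eta n(1+W_0^2)\|\psi_l\|^2\le\tfrac18 .
\]
By convexity and Pinsker's inequality, $\mathrm{TV}\le\frac14$. So \eqref{eq:assouad} gives $R+R'\ge\frac38\|\psi_l\|^2$, a contradiction. Consequently $R+R'>\|\psi_l\|^2/4$ for all neighbouring pairs, and the maximal risk is at least $c_*k^{-2\beta^*}/8$.\hfill\qed

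\subsection{Proofs of the auxiliary results}

We will use the elementary inequality
\begin{equation}\label{eq:elem}
\exp([z]_1)\le1+z+z^2,\qquad z\in\R .
\end{equation}
It is standard for $|z|\le1$, and its right-hand side is at least $3$ for $z>1$ and at least $1$ for $z<-1$.

\subsubsection{Proof of Lemma \ref{lem:examples}}

Fix $u\in(0,M]$. Since $\sigma\le M$, condition (R1) holds whenever $H(u)\le u^2/(2M^2)$.

\medskip\noindent(i) Take $V=[ku,\infty)$ with $z_0-u<ku\le z_0$. Then (R2) holds with $\chi=1$, $\rho_1=\mu([z_0,\infty))$ and $\rho_0=\mu((z_0,\infty))$, because $\sqrt{\rho_1}-\sqrt{\rho_0}\ge(\rho_1-\rho_0)/2$.

\medskip\noindent(ii) Let $a_-\ne a_+$ be the left and right limits of the density at $z_0$, and let $V=[ku,(k+1)u)$ contain $z_0$. For $\tau\in[1,5]$ we have $V-\tau u\subseteq[z_0-6u,z_0]$ and $V+\tau u\subseteq[z_0,z_0+6u]$. Hence $\mu(V\pm\tau u)/u\to a_\pm$ as $u\to0$, uniformly in $\tau$. For $u$ below some $u_*>0$ we thus find $\chi,\rho_0,\rho_1$ as in (R2) with $(\sqrt{\rho_1}-\sqrt{\rho_0})^2\ge u(\sqrt{a_+}-\sqrt{a_-})^2/2$. For $u\ge u_*$, condition (R1) holds as soon as $c_0\le u_*/(2M^2)$.

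\medskip\noindent(iii) The argument is a short form of the reverse data processing inequality of Pensia et al.\ \cite{PJL}, which is applied to log-concave location families in \cite{CV}. The function $H$ is nondecreasing with values in $(0,1]$, and we may assume $H(u)>u^2/(2M^2)$. By continuity and symmetry, the supremum defining $h_\mu^2(u)$ is attained at some $z_0\in(0,u]$. We label the densities of $\eps$ and $\eps+z_0$ as $\nu_0$ and $\nu_1$ in such an order that $\int(\sqrt{\nu_1}-\sqrt{\nu_0})_+^2\ge h^2_\mu(u)$, and we use the same symbols for the distributions. For $y\in(0,1)$ let $V_y\coloneqq\{\nu_0<(1-y)^2\nu_1\}$. Then
\[
h^2_\mu(u)\le\int\big(1-\sqrt{\nu_0/\nu_1}\big)_+^2\,\dd\nu_1=\int_0^12y\,\nu_1(V_y)\,\dd y .
\]
If $y^2\nu_1(V_y)\le H(u)$ held for all $y$, the right-hand side would be at most
\[
\int_0^12y\Big(1\land\frac{H(u)}{y^2}\Big)\dd y=H(u)\log\frac{\e}{H(u)}<H(u)\log\frac{6M^2}{u^2}=h^2_\mu(u).
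\]
So there is $y$ with $y^2\nu_1(V_y)>H(u)$. For $\rho_i\coloneqq\nu_i(V_y)$ we have $\rho_0\le(1-y)^2\rho_1$ and therefore $(\sqrt{\rho_1}-\sqrt{\rho_0})^2\ge y^2\rho_1>H(u)$.

A log-concave location family has a monotone likelihood ratio. Hence $V_y$ is a half-line, up to a null set of $\nu_0+\nu_1$. If $\nu_1$ is the density of $\eps+z_0$, this half-line is $(a,\infty)$ for some $a\in\R$, so that $\rho_1=\mu((a-z_0,\infty))$ and $\rho_0=\mu((a,\infty))$. For $k=\lfloor a/u\rfloor$ we have $(k-1)u\le a-z_0$ and $(k+1)u\ge a$. Thus (R2) holds with $V=[ku,\infty)$ and $\chi=1$. In the other case, $\rho_1=\mu((-\infty,a))$ and $\rho_0=\mu((-\infty,a-z_0))$, and (R2) holds for the same choice of $k$ with $V=(-\infty,ku)$ and $\chi=-1$.\hfill\qed

\subsubsection{Proof of Lemma \ref{lem:square}}

Let $\eta\coloneqq\gamma/(50u)^2$ and $\gamma'\coloneqq\gamma/12$. With $a\coloneqq F_\omega(\X)-f(\X)$ and $b\coloneqq F_{\omega'}(\X)-f(\X)$, the difference of the squared losses equals $a^2-b^2-2\eps(a-b)$. Its conditional mean given $\X$ is $a^2-b^2$. Since $|a-b|\le10u$ and $\sigma\le u$, its conditional second moment is at most
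\[
(a-b)^2(a+b)^2+4\sigma^2(a-b)^2\le208u^2(a^2+b^2).
\]
As $208u^2\eta\le\gamma'$, inequality \eqref{eq:elem} gives
\[
\E\big[\exp\big(-s^{\mathrm{sq}}_u(Y;F_\omega(\X),F_{\omega'}(\X))\big)\big]\le1-\eta(1-\gamma')\cE(F_\omega)+\eta(1+\gamma')\cE(F_{\omega'}).
\]
So Proposition~\ref{prop:pac} applies with $A(\omega)=m\eta(1+\gamma')\cE(F_\omega)$ and $D=\varrho A$, where $\varrho\coloneqq\frac{1-\gamma'}{1+\gamma'}$. Jensen's inequality yields $Z_D\le Z_A^\varrho$. Together with \eqref{eq:ZA} we obtain, with probability at least $1-\delta$,
\[
\varrho A(\widehat\omega)\le(2-\varrho)\Big(\sup_UA+\log\frac1{\pi(U)}\Big)+2\log\frac1\delta .
\]
It remains to divide by $m\eta(1-\gamma')$ and to note that $\frac{2-\varrho}\varrho=\frac{1+3\gamma'}{1-\gamma'}\le1+\frac{4\gamma}{11}\le\sqrt{1+\gamma}$.\hfill\qed

\subsubsection{Proof of Lemma \ref{lem:mass}}

We follow \cite{ST}. By Lemma~8 of that paper, all $\theta,\theta'\in[-B,B]^P$ satisfy
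\[
|f_\theta(\x)-f_{\theta'}(\x)|\le4(2rB)^L(|\x|_1\lor1)\,|\theta-\theta'|_\infty .
\]
Since $\E[(|\X|_1\lor1)^2]\le2p^2K$, the first claim holds for
\[
U\coloneqq\{\theta'\in\cS_\cI:|\theta'-\theta|_\infty\le\zeta\},\qquad\zeta\coloneqq\big(12(2rB)^LpKn^2\big)^{-1}.
\]
We have $\Pi_\cI(U)\ge(\zeta/(2B))^{|\cI|}$ and $\binom P{|\cI|}\le P^{|\cI|}$, and therefore $\Pi(U)\ge(\zeta/(4BP))^{|\cI|}$. The second claim follows from $P\le6Lpr^2$.\hfill\qed

\subsubsection{Proof of Lemma \ref{lem:test}}

Suppose first that (R1) holds. Let $a$ be $H(u)/2$ rounded down to a multiple of $1/n$, and let $\phi(z)\coloneqq[az]_1$. Since $\phi$ is odd and nondecreasing, we have $-\varsigma\phi(z/u+\varsigma\tau)\le[-a(1+\varsigma z/u)]_1$. By \eqref{eq:elem}, the integral is at most
\[
1-a+a^2\Big(1+\frac{\sigma^2}{u^2}\Big)\le1-a+\frac{a^2}{H(u)}\le1-\frac a2\le1-\frac{H(u)}4+\frac1{2n}.
\]

Now suppose that (R2) holds with $\chi=1$. After replacing $\rho_0$ by $\rho_0\lor(\rho_1/4)$, we have $\rho_1/\rho_0\le4$ and $(\sqrt{\rho_1}-\sqrt{\rho_0})^2\ge H(u)/4$. Define
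\[
\phi^\circ(z)\coloneqq b\,\one_{\{uz\in V\}}-a,\qquad a\coloneqq\frac{\rho_1-\rho_0}2,\qquad b\coloneqq\frac12\log\frac{\rho_1}{\rho_0}.
\]
Both values of $\phi^\circ$ lie in $[-1,1]$. For $\varsigma=1$ and $\varsigma=-1$, the integral with $\phi^\circ$ in place of $\phi$ equals, respectively,
\begin{align*}
\e^a\big(1-(1-\e^{-b})\,\mu_\x(V-\tau u)\big)&\le\exp\big(a-\rho_1+\sqrt{\rho_0\rho_1}\big),\\
\e^{-a}\big(1+(\e^b-1)\,\mu_\x(V+\tau u)\big)&\le\exp\big(-a-\rho_0+\sqrt{\rho_0\rho_1}\big).
\end{align*}
Both upper bounds are equal to $\exp(-\frac12(\sqrt{\rho_1}-\sqrt{\rho_0})^2)\le\e^{-H(u)/8}\le1-H(u)/16$. If $\chi=-1$, the same computation applies to $-\phi^\circ$.

To obtain an element of $\Phi$, we round the two values towards zero to multiples of $1/n$ and intersect the interval $V/u$ with $[-n^2-5,n^2+5)$. The rounding changes the integral by at most $\e/n$. The intersection affects the integrand only for $|z|\ge n^2u\ge nM$, and by Chebyshev's inequality this set has $\mu_\x$-probability at most $n^{-2}$. The total change is at most $\e/n+\e/n^2\le4/n$.\hfill\qed

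\section{Computational aspects}\label{sec:comp}

The procedure of Section~\ref{sec:algorithm} is more demanding than a single Gibbs posterior in two respects. First, the density \eqref{eq:posterior} contains an integral over the prior, so the Langevin algorithm of \cite{ST} does not apply directly. Second, the adaptation to the noise runs over $\exp(O(\log^2n))$ words. The second cost disappears if the noise distribution is known, or if $\sigma$ is known and the resolution $u^2/(u^2+\sigma^2)$ is used. The proof of Lemma~\ref{lem:test} then provides the word explicitly, and by \eqref{eq:sum} and \eqref{eq:FJ} the function $F_J$, which requires only $\lfloor\log_2n\rfloor$ draws, already satisfies \eqref{eq:main2}.

\end{document}
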